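# The Price of Locality in Online Node Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much regret an online node labeling algorithm must pay for reading only $q$ adjacency-list entries per prediction, on average. On $n$ nodes the price is an additive $\Theta(n/\sqrt q)$, for all $q$ up to a constant fraction of $n$. We first show that every such algorithm has regret $\Omega(n/\sqrt q)$ on some connected unweighted graph, against a labeling that cuts a single edge. We then match this bound on every weighted graph. For binary labels, any regret guarantee that is affine in the cut size, and is achievable with the whole graph, remains achievable with $O(q)$ probes per prediction and additive loss $O(n/\sqrt q)$. There is no multiplicative or logarithmic loss. For any number of classes, the minimax regret on connected unweighted graphs with cut budget $\lambda$ is $\Theta(\sqrt{n\lambda}+n/\sqrt q)$. Hence the rate $\sqrt{n^{1+\gamma}}$ sought by the local method FastONL costs exactly $\Theta(n^{1-\gamma})$ probes per prediction.

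## 1 Introduction

In online node labeling, the nodes of a graph arrive one at a time. A learner guesses the label of each node and then sees it. The learner competes with labelings that cut few edges. When the graph is very large, reading it is a major cost, so one would like each prediction to inspect only a small part of it.

The relaxation method of Rakhlin & Sridharan (2017) has regret $O(\sqrt{\operatorname{tr}M})$, where $M$ is the inverse of a regularized Laplacian. Zhou, Sun & Babanezhad (2023) proposed FastONL, which approximates the columns of $M$ by local push. They ask for an effective regret bound at a per-prediction cost independent of the whole graph. They state the rate $\sqrt{n^{1+\gamma}}$ for smoothness budget $n^\gamma$.

How far can this program go? We allow arbitrary algorithms, charge only for probes to the graph, and find the optimal tradeoff between probes and regret.

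**Our contributions.**

- With $q$ probes per prediction, regret $\Omega(n/\sqrt q)$ is unavoidable, even against a comparator with cut size one (Thm. 4.1). A per-prediction cost independent of $n$ therefore forces linear worst-case regret.
- On every weighted graph, a neighbor-sampling procedure loses only $O(n/\sqrt q)$ relative to the optimal binary learner that knows the whole graph (Thm. 5.1). This is the main technical result. It assumes nothing about degrees, weights or connectivity.
- For $k$ classes, a simple algorithm attains the worst-case optimum $\Theta(\sqrt{n\lambda}+n/\sqrt q)$, with constants independent of $k$. Its amortized time per prediction is $O(q+k\log(kq))$ (Thm. 5.4 and Cor. 5.5).

The proofs are in the appendix.

## 2 Related Work

**Online node labeling.** Cover (1965) characterized the achievable mistake bounds for binary sequences. Rakhlin & Sridharan (2016) applied this characterization to graphs, and it supplies our benchmark. Other methods use Laplacian kernels (Herbster et al., 2005), a linear ordering of a spanning tree (Herbster et al., 2008), or random spanning trees (Cesa-Bianchi et al., 2013). These methods take the graph as known.

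Closest to this paper are Zhou et al. (2023) and Huang et al. (2025). The latter subsample the neighbors of high-degree nodes and build on the regret bound of the former. We know of no earlier probe lower bound for this problem, and no comparison of a probe-limited learner with the optimal learner on each graph.

**Sublinear-time graph approximation.** Sampling edges according to endpoint degrees goes back to Spielman & Teng (2011). Sublinear-time and additive sparsifiers allow errors that scale with degrees or volumes (Lee, 2014; Bansal et al., 2019). Inserted into a regret bound, such errors are not controlled by $n$ and $q$ alone.

Jin et al. (2024) approximate the normalized adjacency matrix to nuclear-norm error $n/\sqrt q$ with $O(nq)$ queries. Their rate is the same as ours, but their guarantee concerns the spectrum rather than cuts. Our lower bound uses a standard edge-switching gadget, as in Eden & Rosenbaum (2018).

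## 3 Preliminaries

### 3.1 Notations and problem formulation

**Notations.** Let $G$ be a simple undirected graph on $V=\{1,\dots,n\}$ with positive edge weights $w_e$. Node $u$ has $d_u$ neighbors and weighted degree $D_u$. Graphs on $V$ are added, scaled and compared edge by edge.

We write $G(\partial S)$ for the weight of the edges between $S$ and $V\setminus S$. For a labeling $f$, $\operatorname{cut}_G(f)$ is the weight of the edges whose endpoints get different labels. For a vector $b$, put $b(S)=\sum_{u\in S}b_u$, and let $x_+=\max(x,0)$. The vector $\varepsilon$ is uniform on $\{\pm1\}^V$.

**Problem formulation.** A labeling $y$ with $k\ge2$ classes is fixed in advance. Each node is predicted once, after which its label is revealed. The regret against $f$ is

$$\operatorname{Reg}(f)=\mathbb E\,|\{v:\hat y_v\ne y_v\}|-|\{v:f_v\ne y_v\}|.$$

Our upper bounds hold for every order of the nodes. Our lower bounds hold even if the learner chooses the order adaptively.

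**Probes.** The list of $u$ is sorted by nonincreasing weight, with ties in arbitrary order. Its entries occupy consecutive half-open intervals of lengths $w_{uv}$, which tile $[0,D_u)$. A probe $(u,x)$ returns $d_u$ and $D_u$. If $x<D_u$, it also returns the neighbor whose interval contains $x$, together with that interval.

On an unweighted graph this is the usual neighbor query. On a weighted graph it is a binary search in stored prefix sums. Reading the first $j$ entries takes $j$ probes.

For an integer $q\ge1$, a **$q$-probe learner** makes at most $qn$ probes in expectation on every input. It may probe at any time, and has unlimited memory and computation. If local push scans $q$ entries per column on average, then FastONL is an $O(q)$-probe learner.

### 3.2 The full-information benchmark

For a weighted graph $K$ and $b\in\mathbb R^V$, define

$$\Phi_K(b)=\max_{S\subseteq V}\{b(S)-K(\partial S)\},\qquad \rho(K)=\mathbb E\,\Phi_K(\varepsilon).$$

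**Lemma 3.1** (Cover, 1965; Rakhlin & Sridharan, 2016). *For binary labels, a learner that knows $K$ can guarantee*

$$\operatorname{Reg}(f)\le A+\operatorname{cut}_K(f)\quad\text{for all }y,f$$

*if and only if $A\ge\rho(K)$. The value $A=\rho(K)$ is attained with two minimum-cut computations per prediction.*

Thus, for each slope $\theta>0$, the best possible affine guarantee on $G$ is $\rho(\theta G)+\theta\operatorname{cut}_G(f)$.

**Definition 3.2** (Price of locality). Let $\Pi(n,q)$ be the infimum of the numbers $\Pi$ with the following property. For every $\theta>0$, some $q$-probe learner satisfies

$$\operatorname{Reg}(f)\le\rho(\theta G)+\theta\operatorname{cut}_G(f)+\Pi$$

for all weighted graphs $G$ on $n$ nodes and all binary $y,f$.

## 4 Lower bound for local learners

**Theorem 4.1** (Probe lower bound). *Let $n\ge6400q$. For every $q$-probe learner there are a connected unweighted graph $G$ and binary labelings $y,f$ such that $\operatorname{cut}_G(f)=1$ and*

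$$\operatorname{Reg}(f)\ge\frac{n}{3840\sqrt q}.$$

*There is also such an instance with $y=f$ on which the learner makes at least $n/(25600q)$ expected mistakes. Both claims hold if a probe may also ask whether two nodes are adjacent.*

The graph consists of two chains of cliques of size $\Theta(q)$, joined by one edge. Learning which cliques are consecutive in a chain takes $\Omega(q^2)$ probes per link. Without this information, the learner must estimate the preferred label of most cliques separately.

**Remark 4.2** (Relation to FastONL). The theorem does not contradict the regret statements of Zhou et al. (2023). Their comparators are one-hot matrices $F$ with $\operatorname{tr}(FK_\beta^{-1}F^\top)\le\lambda$. Both kernels tuned in their Theorem 5.1 satisfy $K_\beta^{-1}\succeq(1-\lambda/n)I$. The trace is therefore at least $n-\lambda$, so those classes are empty when $\lambda<n/2$.

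We use the class defined by their first kernel, the unnormalized Laplacian $\mathcal L$. For this kernel the trace equals $2\operatorname{cut}_G(f)$. Their regret also multiplies the comparator's loss by a constant. The noiseless part of Thm. 4.1 applies regardless of that constant.

## 5 Optimal online node labeling with few probes

### 5.1 Regret analysis on every graph

If $d_u\le q$, put $a_u=0$. Otherwise let $a_u$ be the unique positive solution of

$$\sum_v\min(w_{uv},a_u)=qa_u. \tag{1}$$

The *capped list* of $u$ tiles $[0,qa_u)$ with intervals of lengths $\min(w_{uv},a_u)$.

For $e=uv$, put $a_e=\min(a_u,a_v)$. The endpoint attaining this minimum *owns* $e$, with ties broken by index. Call $e$ *light* if $w_e<a_e$, and *heavy* otherwise.

**Algorithm 1: Sample$(G,q)$**

1. Put $g=\sqrt q$ and $\delta=g^{-1/2}$. Read the first $q$ entries of every list. This determines all thresholds $a_u$ and all heavy edges.
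2. Form two independent graphs $H_1,H_2$ as follows. Keep every heavy edge with its weight. On each capped list with $a_u>0$, draw a Poisson process of rate $1/a_u$. Each point that lands on a light edge owned by $u$ adds weight $a_u$ to that edge.
3. For each $u$ with $a_u>0$, draw $U_u$ uniformly from $[0,1)$. Let $N_u$ be the set of neighbors at positions $(U_u+j)a_u$, $0\le j<q$, of the capped list. Let $T$ be the sum of the stars joining $u$ to $N_u$, with edge weights $11a_u/g$.
4. Return $H=\big((1-\delta)H_1+\delta H_2+T\big)/(1+22/g)$.

**Theorem 5.1** (Sampling preserves the optimal guarantee). *On every weighted graph $G$, Algorithm 1 makes at most $4qn$ probes in expectation. Its output satisfies $\mathbb EH\le G$ and*

$$\mathbb E\,\rho(\theta H)\le\rho(\theta G)+\frac{21n}{\sqrt q}\qquad\text{for every }\theta>0.$$

*Consequently, running the learner of Lemma 3.1 on $\theta H$ gives, for all binary $y,f$,*

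$$\operatorname{Reg}(f)\le\rho(\theta G)+\theta\operatorname{cut}_G(f)+\frac{21n}{\sqrt q}. \tag{2}$$

The graph $H$ need not approximate the cuts of $G$, and it may be disconnected. The proof instead views $\Phi_G(y)$ as the supply left over when flow is routed from positive labels to negative labels.

We show that the sampled graph routes almost as much as $G$, provided each node $u$ has an extra sink of capacity $11\sqrt q\,a_u$. We then simulate these sinks by spreading their load over the stars. For random labels, the spread loads cancel up to $O(n/\sqrt q)$, however large the capacities are.

**Corollary 5.2** (Comparison with exact kernel inversion). *Let $\lambda>0$ and $M=(\mathcal L/(2\lambda)+I/(2n))^{-1}$. With $\theta=\sqrt{\operatorname{tr}M}/(2\lambda)$, the learner in (2) satisfies*

$$\operatorname{Reg}(f)\le\sqrt{\operatorname{tr}M}+21n/\sqrt q\qquad\text{whenever }\operatorname{cut}_G(f)\le\lambda.$$

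**Remark 5.3.** The slope $\theta$ is a tuning parameter supplied to the learner. The sample $H$ does not depend on it.

### 5.2 A fast algorithm for any number of classes

For worst-case bounds, it suffices to read the beginning of each list. The next algorithm uses the tree ordering of Herbster et al. (2008), with dyadic intervals as in Herbster & Robinson (2019). It adds the scores of the intervals, as in Cutkosky (2019), and handles the simplex constraint by the reduction of Cutkosky & Orabona (2018). A quartic relaxation, in the framework of Rakhlin et al. (2012), avoids logarithmic losses.

**Algorithm 2: BlockONL$(G,B)$**, where $B=2^J\le n$

1. Read the first $B$ entries of every list. Take a spanning forest of the edges read, and concatenate the depth-first preorders of its trees.
2. For each $0\le j\le J$, split this order into consecutive intervals of length $2^j$, the last possibly shorter. Give each level-$j$ interval $I$ the weight $c_I=(B2^j)^{-3/4}$, a vector $s_I=0\in\mathbb R^k$, and a counter $r_I=|I|$.
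3. When $v$ arrives, compute
$$\psi=-\sum_{I\ni v}4c_I\big(\|s_I\|_2^2+12r_I-8\big)s_I.$$
Draw the prediction from the Euclidean projection $p$ of $\psi$ onto the probability simplex.
4. Put $\nu=(\psi-p)/\|\psi-p\|_2$, with $\nu=0$ if $\psi=p$. Let $\nabla=\nu-e_{y_v}$, where $e_i$ is the $i$-th unit vector. For each $I\ni v$, add $\nabla$ to $s_I$ and decrease $r_I$ by one.

**Theorem 5.4** (Regret of BlockONL). *Let $G$ be connected, with all weights at least one. Algorithm 2 makes at most $Bn$ probes and satisfies, for every $k$ and all $y,f$,*

$$\operatorname{Reg}(f)\le1022\,n/\sqrt B+28\sqrt B\operatorname{cut}_G(f).$$

*With unit-time probes, it takes $O(n(B+k))$ time initially and $O(k\log(kB))$ time per prediction.*

**Corollary 5.5** (Tight tradeoffs). *The following hold with universal constants.*

1. *There is $c>0$ such that $\Pi(n,q)=\Theta(n/\sqrt q)$ for $1\le q\le cn$.*
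2. *Let $k\ge2$, and let $1\le q,\lambda\le n$ be integers. The minimax regret of $q$-probe learners on connected unweighted graphs, against labelings of cut size at most $\lambda$, is*
$$\Theta\big(\sqrt{n\lambda}+n/\sqrt q\big).$$

In particular, for $\lambda=\lceil n^\gamma\rceil$, regret $O(\sqrt{n^{1+\gamma}})$ is achievable if and only if $q=\Omega(n^{1-\gamma})$.

## 6 Conclusion

Limiting a learner to $q$ probes per prediction costs an additive $\Theta(n/\sqrt q)$ in regret. No choice of kernel and no acceleration of local push can improve this worst-case price. The hard graphs have $\Theta(nq)$ edges, so the lower bound is compatible with total time linear in the number of edges.

Our algorithms make their probes before the first prediction, as does the analyzed version of FastONL. We leave open whether the same rate holds under a cap of $q$ probes in each round. It is also open whether the graph-by-graph guarantee (2) extends to more than two classes.

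## References

- Bansal, N., Svensson, O., and Trevisan, L. New notions and constructions of sparsification for graphs and hypergraphs. FOCS, 2019.
- Brezis, H. and Strauss, W. A. Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan*, 1973.
- Cesa-Bianchi, N., Gentile, C., Vitale, F., and Zappella, G. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013.
- Cover, T. M. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.
- Cutkosky, A. Combining online learning guarantees. COLT, 2019.
- Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- Eden, T. and Rosenbaum, W. Lower bounds for approximating graph parameters via communication complexity. APPROX/RANDOM, 2018.
- Herbster, M., Lever, G., and Pontil, M. Online prediction on large diameter graphs. NIPS, 2008.
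- Herbster, M., Pontil, M., and Wainer, L. Online learning over graphs. ICML, 2005.
- Herbster, M. and Robinson, J. Online prediction of switching graph labelings with cluster specialists. NeurIPS, 2019.
- Huang, Y., Luo, E., Babanezhad, R., and Sun, Y. Fast online node labeling with graph subsampling. arXiv:2503.16755, 2025.
- Jin, Y., Karmarkar, I., Musco, C., Sidford, A., and Singh, A. V. Faster spectral density estimation and sparsification in the nuclear norm. arXiv:2406.07521, 2024.
- Lee, Y. T. Probabilistic spectral sparsification in sublinear time. arXiv:1401.0085, 2014.
- Rakhlin, A., Shamir, O., and Sridharan, K. Relax and randomize: From value to algorithms. NIPS, 2012.
- Rakhlin, A. and Sridharan, K. A tutorial on online supervised learning with applications to node classification in social networks. arXiv:1608.09014, 2016.
- Rakhlin, A. and Sridharan, K. Efficient online multiclass prediction on graphs via surrogate losses. AISTATS, 2017.
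- Spielman, D. A. and Teng, S.-H. Spectral sparsification of graphs. *SIAM J. Comput.*, 2011.
- Zhou, B., Sun, Y., and Babanezhad, R. Fast online node labeling for very large graphs. ICML, 2023. arXiv:2305.16257.

# Appendix

Section A recalls Cover's argument. Section B proves the lower bound. Section C analyzes the sampling procedure. Section D treats the multiclass algorithm and the tight tradeoffs.

## A The benchmark: The proof of Lemma 3.1

Let

$$\Gamma(y)=\min_f\big\{|\{v:f_v\ne y_v\}|+\operatorname{cut}_K(f)\big\}=\frac{n+y(V)}2-\Phi_K(y).$$

Then $\mathbb E\Gamma(\varepsilon)=n/2-\rho(K)$. Every learner makes $n/2$ expected mistakes on uniform labels, so $A\ge\rho(K)$ is necessary.

Conversely, let $\Gamma_t$ be the expectation of $\Gamma$ when the labels still unrevealed after round $t$ are replaced by random signs. Let $\Gamma_t^\pm$ be its two possible values, according to the label in round $t$. They differ by at most one, and their average is $\Gamma_{t-1}$.

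Predict $+1$ with probability $(1+\Gamma_t^--\Gamma_t^+)/2$. The mistake probability is then $1/2+\Gamma_t-\Gamma_{t-1}$. Summing gives $\Gamma(y)+\rho(K)$ expected mistakes.

By linearity, a single random completion of the labels may replace the expectation in each round. Each of the two resulting evaluations of $\Gamma$ is a minimum-cut problem. ∎

## B Hidden chains of cliques: The proof of Thm. 4.1

We use only the labels $\pm1$. We may assume that the learner predicts only these labels, since any other prediction is always wrong.

**Construction.** Put $h=400q$ and $N=\lfloor n/(8h)\rfloor-1$. Since $n\ge16h$, we have $N\ge n/(24h)$.

Each layer $i\in\{0,\dots,N\}$ consists of two cliques $C_{i,+}$ and $C_{i,-}$ of size $4h$. The nodes of $C_{i,s}$ are $(i,s,p,j)$, with $1\le p\le4$ and $1\le j\le h$. Join $C_{0,+}$ to $C_{0,-}$ by one edge. Attach all remaining nodes as leaves to a node of $C_{0,+}$. Call this graph $G_0$, and fix the order of its lists.

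Put $\sigma_0=1$. For $1\le i\le N$, independently draw a uniform sign $\sigma_i$ and a uniform *hidden cell* $(j,j')\in\{1,\dots,h\}^2$. Create *link $i$* as follows. For each sign $s$, let $s'=s\sigma_{i-1}\sigma_i$ and

$$u=(i-1,s,3,j),\quad u'=(i-1,s,4,j'),\quad v=(i,s',1,j),\quad v'=(i,s',2,j').$$

Replace the edges $uu'$ and $vv'$ by $uv'$ and $vu'$. Each new neighbor takes the list position of the neighbor it replaces.

The resulting graph $G$ is connected. Let $f=s\sigma_i$ on $C_{i,s}$, and $f=1$ on the leaves. Then $\operatorname{cut}_G(f)=1$. Independently for each node, let $y_v=f_v$ with probability $(1+\beta)/2$, where $\beta=1/(16\sqrt h)$.

**Few links are found.** Say that a probe *tests* cell $(j,j')$ of link $i$ if it concerns a list position or a pair that could be modified when that cell is hidden. Each probe tests at most one cell of one link. Unless it *hits* a hidden cell, its answer is the same as in $G_0$.

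Fix all randomness except the hidden cell of link $i$. The labels do not depend on this cell. Suppose that the learner, when answered as in $G_0$ on this link, tests $t\le h^2$ distinct cells of it. It then hits the link with probability $t/h^2$. Its expected number of tests of the link is at least

$$\sum_{l=1}^t\Big(1-\frac{l-1}{h^2}\Big)\ge\frac t2.$$

Averaging and summing over the links shows that at most $2nq/h^2$ links are hit in expectation. Let $E_i$ be the event that a link incident to layer $i$ is ever hit. Then

$$\sum_{i=1}^N\Pr(E_i)\le\frac{4nq}{h^2}=\frac n{100h}\le\frac N4. \tag{3}$$

**The labels reveal little.** Fix $i\ge1$ and $v\in C_{i,+}$; the other clique is symmetric. Condition on the learner's randomness, all hidden cells, all signs except $\sigma_i$, and all labels outside layer $i$.

Let $F^s$ be the event that the learner predicts $s$ at $v$ before hitting a link incident to layer $i$. No probe answer depends on $\sigma_i$ until such a hit. Thus $F^s$ is the same function of the labels in layer $i$ for both values of $\sigma_i$.

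The two distributions of these labels have relative entropy

$$8h\beta\ln\frac{1+\beta}{1-\beta}\le32h\beta^2=\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. Hence

$$\begin{aligned}
\Pr(\hat y_v\ne f_v)&\ge\tfrac12\big[\Pr(F^-\mid\sigma_i=1)+\Pr(F^+\mid\sigma_i=-1)\big]\\
&\ge\tfrac12\big[\Pr(F^-)+\Pr(F^+)-\tfrac14\big]\\
&\ge\tfrac12\big[\tfrac34-\Pr(E_i)\big].
\end{aligned}$$

Remove the conditioning, sum over the nodes, and use (3). The expected number of nodes with $\hat y_v\ne f_v$ is at least $2hN\ge n/12$.

The noise at $v$ is independent of $(\hat y_v,f_v)$, because it is not revealed before $v$ is predicted. The average regret is therefore

$$\beta\,\mathbb E|\{v:\hat y_v\ne f_v\}|\ge\frac{\beta n}{12}=\frac n{3840\sqrt q}.$$

Some fixed instance attains this bound.

**Noiseless labels.** Take $y=f$. Inequality (3) still holds. Suppose that the first prediction in layer $i$ precedes every hit on an incident link. It is then made independently of $\sigma_i$, and is wrong with probability $1/2$. The expected number of mistakes is thus at least

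$$\frac12\sum_{i=1}^N\big(1-\Pr(E_i)\big)\ge\frac{3N}8\ge\frac n{25600q}.\qquad∎$$

## C Regret based on the sampled graph

A flow $\phi$ is *feasible* in a weighted multigraph $K$ if the amount on each edge is at most its weight. Let $\operatorname{div}\phi$ denote outflow minus inflow. A feasible flow satisfies $(\operatorname{div}\phi)(S)\le K(\partial S)$ for every $S$. Therefore

$$\Phi_K(b)\le\sum_u\big(b_u-(\operatorname{div}\phi)_u\big)_+. \tag{4}$$

Throughout this section, $g=\sqrt q$, $\delta=g^{-1/2}$ and $a=(a_u)_{u\in V}$. Put

$$K_1=(1-\delta)H_1+\delta G,\qquad K_2=(1-\delta)H_1+\delta H_2.$$

In each $H_i$, the light edges have independent weights $a_e\operatorname{Poisson}(w_e/a_e)$. By (1), the light edges of $G$ at $u$ have total weight at most $qa_u$.

### C.1 Short flows

**Lemma C.1.** *Mark some edges of $K$, with total marked weight at most $\Lambda_u$ at each node $u$. Let $b_u\le1$ for all $u$, and let $\ell\ge1$ be an integer. There is a feasible flow $\phi$ such that*

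$$\sum_u\big(b_u-\Lambda_u/\ell-(\operatorname{div}\phi)_u\big)_+\le\Phi_K(b).$$

*It is a sum of simple directed paths of total mass at most $n$. Each path has at most $\ell$ marked edges, and no edge is used in both directions.*

*Proof.* Take an acyclic maximum flow with supplies $(b_u)_+$ and demands $(-b_u)_+$. By max-flow min-cut, it gives equality in (4). Decompose it into paths. Their total mass is at most $\sum_u(b_u)_+\le n$.

Replace each path of mass $\pi$ that has more than $\ell$ marked edges by $\ell$ prefixes, each of mass $\pi/\ell$. The $j$-th prefix ends at the tail of the $j$-th marked edge. No edge flow increases. The divergence at $u$ decreases by at most $1/\ell$ times the marked flow leaving $u$, and hence by at most $\Lambda_u/\ell$. ∎

### C.2 The main sample

Bounding each node's sampling error separately would lose a factor $\sqrt{\log q}$. We avoid this loss by averaging the errors along flow paths. The unsampled part $\delta G$ charges a set each time a path enters it, so a set cannot cheaply select only the nodes with large errors.

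**Lemma C.2.** *If $b_u\le1$ for all $u$, then $\mathbb E\,\Phi_{K_1}(b-9ga)\le\Phi_G(b)+8n/g$.*

*Proof.* Apply Lemma C.1 to $G$, with the light edges marked, $\Lambda_u=qa_u$ and $\ell=\lceil g\rceil\le2g$. Orient the edges along the resulting flow $\phi$. For every $S$,

$$b(S)-ga(S)\le\Phi_G(b)+(\operatorname{div}\phi)(S). \tag{5}$$

Let $\hat w$ denote the weights of $H_1$. The flow $\hat\phi_e=\phi_e\hat w_e/w_e$ is feasible in $H_1$. Write $\operatorname{div}(\phi-\hat\phi)=r^++r^-$, where

$$r_u^+=\sum_{e\text{ light, leaving }u}(\phi_e-\hat\phi_e),\qquad r_u^-=\sum_{e\text{ light, entering }u}(\hat\phi_e-\phi_e).$$

Let $\phi^{\rm in}(S)$ be the flow entering $S$. Then $(\operatorname{div}\phi)(S)\le G(\partial S)-2\phi^{\rm in}(S)$. Apply this to the last term of

$$\operatorname{div}\phi=(1-\delta)(\operatorname{div}\hat\phi+r^++r^-)+\delta\operatorname{div}\phi.$$

Together with (5), this gives $\Phi_{K_1}(b-9ga)\le\Phi_G(b)+W^++W^-$, where

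$$W^\pm=\max_S\big\{(1-\delta)r^\pm(S)-4ga(S)-\delta\phi^{\rm in}(S)\big\}.$$

We show that $\mathbb EW^+\le4n/g$. The proof for $W^-$ is the same, with heads in place of tails.

**The error at one node.** Let $m_u\le qa_u$ be the light flow leaving $u$. If $m_u=0$, then $r_u^+=0$, and we omit $u$ from the sums below. Otherwise put

$$\mu_u=m_u/a_u,\qquad X_u=(1-\delta)r_u^+/a_u.$$

The variables $X_u$ are independent, because each edge has only one tail.

Each $X_u$ is a sum $\sum_ec_e(P_e-\mathbb EP_e)$ of independent centered Poisson terms, with $|c_e|\le1$ and $\sum_e|c_e|\,\mathbb EP_e\le\mu_u$. Since $e^x-1-x\le x^2$ for $|x|\le1$,

$$\mathbb Ee^{tX_u}\le e^{t^2\mu_u}\qquad(0\le t\le1). \tag{6}$$

Define

$$\tau_u=\min\{1,(X_u-2g)_+/\mu_u\},\qquad R_u=(X_u-2g-\mu_u)_+.$$

Then $X_u\le2g+\mu_u\tau_u+R_u$. Since $m_u\le g^2a_u$, it follows that

$$(1-\delta)r_u^+-4ga_u\le m_u(\tau_u-2/g)+a_uR_u. \tag{7}$$

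For $0<t\le1$, Markov's inequality and (6) give

$$\Pr(\tau_u\ge t)\le e^{t^2\mu_u-t(2g+\mu_ut)}=e^{-2gt}.$$

Hence $\mathbb Ee^{g\tau_u}\le2$, and

$$\mathbb Ee^{g(\tau_u-2/g)}\le2e^{-2}\le\tfrac12. \tag{8}$$

Convexity gives $e^x-1-x\ge(e^t-1)(x-t)_+$ for $t>0$. Take $t=2g+\mu_u$ and use (6) to obtain

$$\mathbb ER_u\le\frac{e^{\mu_u}-1}{e^{2g+\mu_u}-1}\le\frac{\mu_u}{e^{2g}-1}\le\frac{\mu_u}{2q}.$$

Since $\sum_um_u\le\ell n\le2gn$, we conclude that

$$\mathbb E\sum_ua_uR_u\le n/g. \tag{9}$$

**The errors along a path.** For a path $P$ of mass $\pi_P$, let $u_1,\dots,u_L$ be the tails of its light edges, in order. These nodes are distinct, and $L\le\ell$. We have

$$\sum_{u\in S}m_u(\tau_u-2/g)-\delta\phi^{\rm in}(S)=\sum_P\pi_P\Big[\sum_{i:u_i\in S}(\tau_{u_i}-2/g)-\delta\cdot\#\{\text{entries of }P\text{ into }S\}\Big].$$

For an interval $I\subseteq\{1,\dots,L\}$, let $Z_I=\sum_{i\in I}(\tau_{u_i}-2/g)$. Split $\{i:u_i\in S\}$ into maximal intervals. Each one that does not contain $1$ is preceded by its own entry of $P$ into $S$. So, for every $S$, the bracket is at most

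$$\sum_{I\ni1}(Z_I)_++\sum_I(Z_I-\delta)_+, \tag{10}$$

where the sums range over all nonempty intervals.

By independence, (8), and $x_+\le e^{gx}/g$, we have $\mathbb E(Z_I-c)_+\le2^{-|I|}e^{-gc}/g$. The expectation of (10) is therefore at most

$$\frac1g+\frac{\ell e^{-g\delta}}g\le\frac1g+2e^{-\sqrt g}\le\frac3g.$$

The paths have total mass at most $n$. Combining this with (7) and (9) gives $\mathbb EW^+\le4n/g$. ∎

### C.3 The second sample

**Lemma C.3.** *Fix $H_1$. If $b_u\le1$ for all $u$, then $\mathbb E\,\Phi_{K_2}(b-2ga)\le\Phi_{K_1}(b)+n/g$.*

*Proof.* Regard $K_1$ as a multigraph, and mark the light edges of its part $\delta G$. Apply Lemma C.1 with $\Lambda_u=\delta qa_u$ and $\ell=\lceil\delta g\rceil\le2\delta g$. Then $\Lambda_u/\ell\le ga_u$. If $m_u$ denotes the marked flow incident to $u$, then

$$\sum_um_u\le2\ell n\le4\delta gn.$$

Let $\hat w$ now denote the weights of $H_2$. Multiply the flow on each marked edge by $\hat w_e/w_e$. The new flow $\hat\phi$ is feasible in $K_2$. Put $r=\operatorname{div}(\phi-\hat\phi)$. Since $\phi_e\le\delta w_e$ on marked edges,

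$$\mathbb Er_u^2=\sum_{e\ni u,\ e\text{ marked}}\phi_e^2a_e/w_e\le\delta a_um_u.$$

By (4),

$$\Phi_{K_2}(b-2ga)\le\Phi_{K_1}(b)+\sum_u(r_u-ga_u)_+.$$

Nodes with $a_u=0$ have $r_u=0$. For the other nodes, use $(r-t)_+\le r^2/(4t)$. The last sum then has expectation at most $\delta\sum_um_u/(4g)\le\delta^2n=n/g$. ∎

### C.4 Replacing sinks by stars

**Lemma C.4.** *Let $K$ be a weighted graph and let $\omega\in\mathbb R_{\ge0}^V$. For each $u$ with $\omega_u>0$, let $N_u$ be any set of $q$ other nodes. Form $K'$ by adding to $K$ an edge of weight $\omega_u/q$ from $u$ to each node of $N_u$. Then*

$$\rho(K')\le\mathbb E\,\Phi_K(\varepsilon-\omega)+\frac n{2\sqrt q}.$$

*Proof.* We construct a nearly optimal routing whose sink loads depend stably on the labels. Fix $\eta>0$, and let $[t]$ denote $t$ clipped to $[-1,1]$. Put

$$\chi(t)=[t/\eta],\qquad\zeta(t)=\eta t+t-[t].$$

For $y\in\{\pm1\}^V$, consider the equations

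$$y_u=\zeta(p_u)+\omega_u\chi(p_u)+\sum_vK_{uv}\chi(p_u-p_v),\qquad u\in V. \tag{11}$$

They say that the gradient of a strongly convex function vanishes. So they have a unique solution $p=p(y)$, and this solution is odd in $y$. Put $z_u=\zeta(p_u)$ and $x_u=\omega_u\chi(p_u)$.

**Near-optimality.** The definitions give

$$\begin{aligned}
z_u[p_u]&\ge|z_u|-\eta,\\
\chi(p_u)[p_u]&\ge|[p_u]|-\eta,\\
\chi(p_u-p_v)([p_u]-[p_v])&\ge|[p_u]-[p_v]|-\eta.
\end{aligned}$$

Multiply (11) by $[p_u]$ and sum over $u$. With $C=n+\omega(V)+\sum_eK_e$, we get

$$\begin{aligned}
\|z\|_1&\le\sum_u\big(y_u[p_u]-\omega_u|[p_u]|\big)-\sum_{\{u,v\}}K_{uv}|[p_u]-[p_v]|+\eta C\\
&\le\Phi_K(y-\omega)+\Phi_K(-y-\omega)+\eta C.
\end{aligned} \tag{12}$$

The second inequality follows by integrating over the level sets $\{p>t\}$ and $\{p<-t\}$, for $0<t<1$.

**Stability.** We use the classical $L^1$-contraction argument for monotone equations (Brezis & Strauss, 1973). Subtract (11) for $y'$ from (11) for $y$. Multiply by $s_u=\operatorname{sign}(p_u-p'_u)$ and sum over $u$.

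The $\zeta$ terms are nonnegative, and the sink terms sum to $\|x-x'\|_1$. An edge contributes

$$K_{uv}(s_u-s_v)\big(\chi(p_u-p_v)-\chi(p'_u-p'_v)\big).$$

This is nonnegative, because $s_u>s_v$ implies $p_u-p_v>p'_u-p'_v$. Hence

$$\|x(y)-x(y')\|_1\le\|y-y'\|_1. \tag{13}$$

**Cancellation.** Send $K_{uv}\chi(p_u-p_v)$ from $u$ to $v$ along each edge of $K$. Send $x_u/q$ from $u$ along each edge of its star. This flow is feasible in $K'$. By (11), its divergence is $y-z-\bar x$, where

$$\bar x=\frac1q\sum_{u:\omega_u>0}x_u\mathbf 1_{N_u}.$$

Both $z$ and $\bar x$ are odd in $y$. Taking $y=\varepsilon$ in (4) therefore gives

$$\rho(K')\le\tfrac12\mathbb E\|z\|_1+\tfrac12\mathbb E\|\bar x\|_1. \tag{14}$$

Each vector $\mathbf 1_{N_u}/q$ has Euclidean norm $1/\sqrt q$. By (13), flipping one label changes $\bar x$ by at most $2/\sqrt q$ in that norm. Also $\mathbb E\bar x=0$. Write $\varepsilon^{(i)}$ for $\varepsilon$ with coordinate $i$ flipped. The Poincaré inequality on the cube, applied to each coordinate of $\bar x$, gives

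$$\mathbb E\|\bar x\|_2^2\le\frac14\sum_i\mathbb E\|\bar x(\varepsilon)-\bar x(\varepsilon^{(i)})\|_2^2\le\frac nq.$$

Thus $\mathbb E\|\bar x\|_1\le n/\sqrt q$. Substitute this and (12) into (14), and let $\eta\to0$. ∎

### C.5 Combining the estimates: The proof of Thm. 5.1

**Probes.** Suppose $d_u>q$. The function $t\mapsto\sum_v\min(w_{uv}/t,1)$ falls continuously from $d_u$ to $0$, and strictly once it is below $d_u$. So (1) has a unique positive solution, and fewer than $q$ edges at $u$ have weight at least $a_u$. If $w_1\ge w_2\ge\cdots$ are the weights at $u$, then

$$a_u=\min_{0\le j<q}\frac{D_u-w_1-\dots-w_j}{q-j}.$$

Step 1 therefore finds every threshold. It also finds every heavy edge, in the list of its owner.

A position in a capped list either lies in an entry already read, or corresponds to a known shifted position in the original list. It therefore costs at most one probe. Steps 1, 2 and 3 use at most $q$, $2q$ and $q$ expected probes per node, respectively.

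**Expected weights.** Capped intervals have length at most $a_u$. Hence $|N_u|=q$, and $\Pr(v\in N_u)=\min(w_{uv}/a_u,1)$. It follows that $\mathbb ET\le(22/g)G$. Since $\mathbb EK_2=G$, we get $\mathbb EH\le G$.

**The benchmark.** Scaling $G$ by $\theta$ scales the output by $\theta$ in distribution. So it suffices to treat $\theta=1$. Apply Lemma C.2 with $b=y$, and then Lemma C.3 with $b=y-9ga$. For every $y\in\{\pm1\}^V$, this gives

$$\mathbb E\,\Phi_{K_2}(y-11ga)\le\Phi_G(y)+9n/g.$$

Lemma C.4 with $\omega=11ga$ now yields

$$\mathbb E\rho(K_2+T)\le\rho(G)+9.5n/g.$$

For any $K$, the function $t\mapsto\rho(tK)$ is convex and nonnegative, and equals $n/2$ at $t=0$. Hence $\rho(tK)\le\rho(K)+(1-t)n/2$ for $0\le t\le1$. The scaling in Step 4 therefore adds at most $11n/g$, and the total loss is at most $21n/g$.

Finally, $y$ and $f$ do not depend on the sample. Apply Lemma 3.1 conditionally on $H$ and take expectations to obtain (2). ∎

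### C.6 The kernel bound: The proof of Cor. 5.2

Put $t=\sqrt{\operatorname{tr}M}$. For $f\in\{\pm1\}^V$, we have $f^\top M^{-1}f=2\operatorname{cut}_G(f)/\lambda+1/2$. Therefore

$$\tfrac12\langle\varepsilon,f\rangle\le\frac t4f^\top M^{-1}f+\frac{\varepsilon^\top M\varepsilon}{4t}=\theta\operatorname{cut}_G(f)+\frac t8+\frac{\varepsilon^\top M\varepsilon}{4t}.$$

Since $\rho(\theta G)=\mathbb E\max_f\{\tfrac12\langle\varepsilon,f\rangle-\theta\operatorname{cut}_G(f)\}$, we get $\rho(\theta G)\le3t/8$. Also $\theta\lambda=t/2$. Now apply (2). ∎

## D Multiclass regret and the tight tradeoffs

### D.1 Regret of BlockONL: The proof of Thm. 5.4

All norms in this proof are Euclidean.

**The order has few label changes.** Consider a component of the graph of edges read. If all its nodes have degree at most $B$ in $G$, then no edge of $G$ leaves it, so it equals $V$. Otherwise it has more than $B$ nodes. Thus the forest has at most $n/B$ trees.

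A depth-first traversal uses each tree edge at most twice. So $f$ changes value at most $n/B+2\operatorname{cut}_G(f)$ times along the order.

Partition the order into the maximal intervals of the dyadic hierarchy on which $f$ is constant. Call this partition $\mathcal P$. At the top level it has at most $2n/B$ intervals. At a lower level, each of its intervals has a parent containing a label change. Hence $\mathcal P$ has at most

$$Z=2n/B+4\operatorname{cut}_G(f)$$

intervals at each level.

**Linearization.** Let $u=e_{f_v}$. The projection property gives $\langle\nu,p-u\rangle\ge0$. Also $\langle\nu-e_{y_v},\psi-p\rangle\ge0$. Therefore

$$\langle\nabla,\psi-u\rangle\ge-\langle e_{y_v},p-u\rangle.$$

The right side is the regret of the current round. Moreover, $\|\nabla\|\le2$.

**The relaxation.** Define

$$\operatorname{Rel}=\sum_Ic_I\big(\|s_I\|^2+12r_I\big)^2.$$

For an interval containing the current node, put $A=\|s_I\|^2+12r_I-8$. Since $r_I\ge1$, we have $A\ge\|s_I\|^2$. Thus

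$$\begin{aligned}
\big(\|s_I+\nabla\|^2+12(r_I-1)\big)^2&\le\big(A+2\langle s_I,\nabla\rangle\big)^2\\
&\le A^2+4A\langle s_I,\nabla\rangle+16A\\
&\le(A+8)^2+4A\langle s_I,\nabla\rangle.
\end{aligned}$$

By the choice of $\psi$, it follows that $\langle\nabla,\psi\rangle+\operatorname{Rel}_{\rm new}\le\operatorname{Rel}_{\rm old}$.

Sum over the rounds, and let $s_I$ now denote the final vectors. We obtain

$$\operatorname{Reg}(f)\le144\sum_Ic_I|I|^2+\sum_{I\in\mathcal P}\big(\|s_I\|-c_I\|s_I\|^4\big).$$

For $x\ge0$, we have $x-cx^4\le c^{-1/3}$. Also $\sum_{j=0}^J2^{j/4}\le7B^{1/4}$. Consequently,

$$\operatorname{Reg}(f)\le\sum_{j=0}^J2^{j/4}\big(144nB^{-3/4}+ZB^{1/4}\big)\le\frac{1022n}{\sqrt B}+28\sqrt B\operatorname{cut}_G(f).$$

**Running time.** The forest is found in $O(nB)$ time, and $O(n)$ intervals are initialized. Each prediction touches $J+1$ vectors and performs one simplex projection, which takes $O(k\log k)$ time. ∎

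### D.2 Tight tradeoffs: The proof of Cor. 5.5

**Part 1.** For $q\ge4$, the upper bound is Thm. 5.1 with parameter $\lfloor q/4\rfloor$. For $q<4$, random guessing suffices.

For the lower bound, put $\theta=28\sqrt n$ and apply Thm. 5.4 with $n/2<B\le n$. By the necessity part of Lemma 3.1, every connected unweighted graph satisfies $\rho(\theta G)\le1022\sqrt{2n}$. On the instances of Thm. 4.1, the benchmark $\rho(\theta G)+\theta\operatorname{cut}_G(f)$ is therefore at most $1500\sqrt n$. Hence

$$\Pi(n,q)\ge\frac n{3840\sqrt q}-1500\sqrt n.$$

This is $\Omega(n/\sqrt q)$ when $q\le cn$ for a sufficiently small constant $c$.

**Part 2.** For the upper bound, use Thm. 5.4 with $B$ equal to the largest power of two not exceeding $\min(q,n/\lambda)$.

The term $\sqrt{n\lambda}$ is necessary by the standard random-label argument. Split a path into $\lambda$ intervals, each with at least $n/(2\lambda)$ nodes, and draw uniform binary labels. Every learner makes at least $n/2$ expected mistakes.

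Let $f$ take the majority label on each interval. Its cut size is less than $\lambda$. Khintchine's inequality, $\mathbb E|\sum_{i\le m}\varepsilon_i|\ge\sqrt{m/2}$, shows that the average regret is at least $\sqrt{n\lambda}/4$.

If $q\le n/6400$, Thm. 4.1 supplies the term $n/\sqrt q$. Otherwise $n/\sqrt q\le80\sqrt{n\lambda}$, so the path already gives the claimed bound. ∎
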